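# Sharp lower bounds on the noise of a stable protein in first-order networks with renewal cell divisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise in a protein made at a constant rate in randomly dividing cells is known exactly. We ask whether a reaction network can make it smaller. We consider time-invariant first-order networks of any size, in which every species is halved on average at division and the output protein is neither degraded nor converted. Cell-cycle times along a lineage are independent and identically distributed with a finite third moment. The mean protein level is assumed to be at least four times the partitioning parameter, which means one molecule for binomial partitioning. If the coefficient of variation of the cell-cycle time is at least an explicit algebraic number, about 13.9%, then the constant-synthesis formula is a lower bound for every such network. This threshold is sharp: below it, a delay reduces the noise for some timing distributions. The reduction is always less than 9%. For exact halving at arbitrary division times, we also show that the time-averaged squared coefficient of variation is at least $0.03416\ldots$ This optimal constant is smaller than the value $1/27$ for constant synthesis and periodic division.

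## 1. Introduction

Time-triggered stochastic hybrid systems (TTSHS) combine linear dynamics with resets at the events of a renewal process. Soltani and Singh [1] computed their steady-state moments in any dimension and applied the result to a single gene product that is halved at cell division. For a stable protein they recovered a formula from [2], in which the noise is a sum of cell-cycle and partitioning contributions. They proposed using such formulas to infer partitioning errors from data.

A protein, however, is usually the output of a largely unknown network of transcription, transport and maturation steps. Such steps can filter fluctuations, and the delays they introduce can resonate with the cell cycle. Can a network therefore make a protein quieter than the one-species formula allows?

The closest earlier results compute the noise caused by division in particular models [1–5]. Timer-dependent synthesis is optimized in [6], but only after the cell-cycle contribution has been subtracted. Bounds for whole classes of networks appear in [7–10]. They concern fluctuations generated by reaction events and do not involve the distribution of cell-cycle times. We know of no previous bound in terms of that distribution that holds uniformly over networks. For the class of systems defined in Section 2, we do the following:

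- Show that the one-species formula is the minimum over all networks when cell-cycle times vary by at least about 13.9% and the mean level is not extremely small.
- Determine this threshold exactly, and show that below it the reduction is less than 9%.
- Find the optimal noise floor for exact halving at arbitrary division times.

We describe the model first, then state the results and their consequences for measurements. Proofs are in the appendices.

*Notation*: Expectation is $\langle\cdot\rangle$, its limit as $t\to\infty$ is $\overline{\langle\cdot\rangle}$, and $\langle X;E\rangle$ is the expectation of $X$ on the event $E$. We write $z_+=\max(z,0)$. The last coordinate vector is $\hat e_n$. Inequalities between vectors are entrywise.

## 2. First-order networks as TTSHS

Between divisions, the levels $x\in\mathbb R^n$ of $n$ species obey

$$\frac{dx}{dt}=\hat a+Ax,\qquad \hat a\ge0,\qquad A_{ij}\ge0\ \ (i\ne j),\qquad A_{nn}\ge0. \tag{1}$$

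The protein is $y=x_n$, and the last condition says that it is stable. The other species may decay, interconvert and catalyze each other's synthesis. Positive feedback, including feedback from the protein, is allowed.

We follow a single lineage. Cell-cycle times $\tau_s=t_s-t_{s-1}$ are independent and identically distributed (iid), positive, and have a finite third moment. We choose the time unit so that $\langle\tau_s\rangle=1$ and put

$$v=CV^2_{\tau_s}=\langle\tau_s^2\rangle-1.$$

The timer $\tau$, which is the age of the cell, is taken to be stationary. Its density at $t$ is then $P(\tau_s>t)$. At division,

$$x(t_s^+)=\tfrac12x(t_s^-)+\xi_s. \tag{2}$$

Given all division times, the errors $\xi_s$ are square integrable. Given also the earlier errors, $\xi_s$ has mean zero and a covariance matrix with nonnegative entries, whose $(n,n)$ entry is at least $b\,y(t_s^-)$. Here $b\ge0$. Independent binomial partitioning has $b=1/4$, and *exact halving* means $\xi_s=0$ and $b=0$.

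We start from $x(0)=0$ and assume that the first two moments of $y$ have finite limits, with $\overline{\langle y\rangle}>0$. The noise is

$$CV_y^2=\overline{\langle y^2\rangle}\big/\overline{\langle y\rangle}^2-1 .$$

For constant synthesis ($n=1$, $A=0$, error variance $by$), the noise is [1, 2]

$$F=\underbrace{\frac{4\langle\tau_s^3\rangle-3-2v-3v^2}{3(3+v)^2}}_{CV^2_{\text{cell cycle}}}+\underbrace{\frac{16b}{3(3+v)}\,\frac1{\overline{\langle y\rangle}}}_{CV^2_{\text{partitioning}}}. \tag{3}$$

This formula is rederived in Appendix A. For a network, $F$ denotes (3) evaluated at that network's own mean.

## 3. Lower bounds on protein noise

### 3.1. Variable cell-cycle times

Let $v_*=0.01933\ldots$ be the positive root of

$$9v^5+72v^4+233v^3+350v^2+200v=4, \tag{4}$$

so that $\sqrt{v_*}\approx0.139$.

**Theorem 3.1.** *For every system of Section 2 with $v\ge v_*$ and $\overline{\langle y\rangle}\ge4b$,*

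$$CV_y^2\ge F.$$

See Appendices A–C for the proof. There is no restriction on the number of species, and no assumption on the shape of the timing distribution. Constant synthesis attains the bound. The threshold cannot be lowered (Appendix D).

**Theorem 3.2.** *For every $0<v<v_*$, there is a system of Section 2 with exact halving, whose cell-cycle time has a continuous density and variance $v$, such that $CV_y^2<F$.*

The networks in Theorem 3.2 delay part of the synthesis by slightly less than one cycle. Intuitively, this moves synthesis toward the end of the cycle and flattens most of the sawtooth in $y$. It also makes $y$ more sensitive to earlier cycle lengths, and this second effect wins once $v\ge v_*$.

### 3.2. Precise cell-cycle times

The gain from a delay is small for every timing distribution (Appendix C).

**Theorem 3.3.** *For every system of Section 2 with $\overline{\langle y\rangle}\ge4b$, whatever the value of $v$,*

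$$CV_y^2\ge(22/23)^2F>0.91\,F.$$

### 3.3. Arbitrary division times

Division may also be triggered by the state of the cell, and successive cycles may be correlated. The next result covers these cases because it holds along each trajectory. Let $\ell=0.2726\ldots$ be the positive root of $16\ell^3+36\ell^2=3$, and put

$$c_*=\frac{4\ell^2}{9-4\ell^2}=0.03416\ldots$$

**Theorem 3.4.** *Consider (1) with $x(0)=0$ and exact halving at any locally finite sequence of times. For every $t>0$,*

$$\frac1t\int_0^ty^2\,du\ \ge\ (1+c_*)\left(\frac1t\int_0^ty\,du\right)^2. \tag{5}$$

*Moreover, $CV_y^2\ge c_*$ for every system of Section 2. In neither statement can $c_*$ be increased.*

The proof is in Appendix E. It also shows that the best constant in Theorem 3.3 is at most $27c_*<0.923$.

**Remark 1.** Stability of the protein is needed in Theorem 3.1. Fix any decay rate $\gamma>0$ and any $v>0$, and assume exact halving. Then there are a timing density with variance $v$ and a network with $A_{nn}=-\gamma$ that is quieter than constant synthesis with the same decay rate (Appendix D).

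## 4. Consequences for measurements of gene expression

Theorem 3.1 gives a test that requires no knowledge of the network. For gamma-distributed cell-cycle times,

$$CV^2_{\text{cell cycle}}=\frac{1+10v+5v^2}{3(3+v)^2}.$$

Suppose, for example, that these times vary by 20%. A stable protein with mean at least $4b$ whose level varies by less than 22.5% is then incompatible with every model of Section 2.

Subtracting the cell-cycle contribution from measured noise, as suggested in [1], now has a meaning even when the one-species model is wrong. Rearranging Theorem 3.1 gives the following.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1,*

$$b\le\frac{3(3+v)}{16}\,\overline{\langle y\rangle}\left(CV_y^2-CV^2_{\text{cell cycle}}\right).$$

Thus, under these assumptions, ignoring the network can only overestimate the partitioning error.

## 5. Conclusion

A formula derived for one species solves an optimization problem over all first-order networks with a stable output. When $v\ge v_*$ and the mean is at least $4b$, constant synthesis is the quietest design. With more precise timing a delay can do better, but by less than 9%.

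We have not determined the best constant in Theorem 3.3, which lies between $0.914$ and $0.923$. The bounds do not cover repression, timer-dependent synthesis (including gene replication), or unequal mean partitioning fractions. Remark 1 shows that degraded proteins require a condition that involves more than the variance of the cell-cycle time.

## Appendix A. Reduction to a renewal equation

### A.1. Networks as mixtures of delays

We condition on the history of divisions, as in the variance decomposition of [11]. Looking backward from time $t$, divisions occurred at lags

$$S_k=\tau+T_1+\dots+T_k,\qquad k\ge0,$$

where the $T_j$ are iid copies of $T=\tau_s$, independent of $\tau$. Let $N(u)=\#\{k:S_k\le u\}$. Since halving commutes with $e^{Au}$,

$$x(t)=\int_0^t2^{-N(u)}e^{Au}\hat a\,du+\sum_{k:\,S_k<t}2^{-k}e^{AS_k}\xi^{(k)}, \tag{A.1}$$

where $\xi^{(k)}$ is the error made at lag $S_k$.

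Both $e^{Au}$ and the last row of $A$ are nonnegative. Hence $g(u)=\hat e_n^\top e^{Au}\hat a$ is nonnegative and nondecreasing, and $\hat e_n^\top e^{Au}\ge\hat e_n^\top$. Write $g(u)=G([0,u])$ for a nonnegative measure $G$. With the lags fixed, the last coordinate of the integral in (A.1) increases, as $t\to\infty$, to

$$Y=\int Y_d\,\mathrm dG(d),\qquad Y_d=\int_d^\infty2^{-N(u)}du=\sum_{k\ge0}2^{-k-1}(S_k-d)_+. \tag{A.2}$$

Thus $Y_d$ is the output of a pure delay $d$, and $Y_0=\tau+\sum_{j\ge1}2^{-j}T_j$ is that of constant synthesis. Let $Y^+$ and $Y_d^+$ be the same expressions with $\tau$ set to zero.

Given the divisions, the terms of the sum in (A.1) are centered and orthogonal. The protein coordinate of the $k$th term has variance at least $4^{-k}b$ times the conditional mean protein level just before that division. The expectation of that level tends to $2\langle Y^+\rangle$. Monotone convergence gives

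$$\overline{\langle y\rangle}=\langle Y\rangle,\qquad \langle Y\rangle^2\,CV_y^2\ge\operatorname{Var}Y+\frac{8b}3\langle Y^+\rangle, \tag{A.3}$$

with equality for constant synthesis.

Put $m=1+v$. Since $\langle\tau\rangle=m/2$ and $\langle\tau^2\rangle=\langle T^3\rangle/3$, we have

$$\mu:=\langle Y_0\rangle=\frac{3+v}2,\qquad V:=\operatorname{Var}Y_0=\frac{\langle T^3\rangle+v}3-\frac{m^2}4,\qquad \langle Y_0^+\rangle=1.$$

These values give (3). Set $\kappa=V/\mu$. From $\langle T^3\rangle\ge m^2$ we get $V\ge(1+6v+v^2)/12$, and hence

$$V\ge1/12,\qquad\kappa\ge1/18. \tag{A.4}$$

### A.2. Comparing a delay with constant synthesis

Here and in Appendix B, $T$ may have an atom at zero. For $d\ge0$, let $M_0=P(T>d)$ and $M_j=\langle(T-d)_+^j\rangle$ for $j\ge1$. Define

$$W=\sum_{k\ge1}4^{-k}\operatorname{Cov}\big(T_1,(S_k-d)_+\big),$$

$$\Phi(d)=\frac{M_3}3+\Big(d-\frac m2\Big)\frac{M_2}2+W-\kappa\Big(M_1+\frac{M_2}2\Big). \tag{A.5}$$

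By Chebyshev's association inequality, nondecreasing functions of one random variable have nonnegative covariance. In particular, $W\ge0$.

**Lemma A.1.** *For constants $\beta,\eta$, let*

$$D(d)=\operatorname{Cov}(Y_d,Y_0)-(1-\eta)\kappa\langle Y_d\rangle+\beta\big(\mu\langle Y_d^+\rangle-\langle Y_d\rangle\big).$$

*Then, for $d\ge0$,*

$$2D(d)-\langle D(d-T);T\le d\rangle=\Phi(d)+\frac\beta2(mM_1-M_2)+\eta\Big[VM_0+\kappa\Big(M_1+\frac{M_2}2\Big)\Big]. \tag{A.6}$$

*If the right side is nonnegative for all $d\ge0$, then so is $D(d)$.*

*Proof.* Extend $Y_d$ and $Y_d^+$ to negative $d$ by the series in (A.2). By symmetry in $T_1,\dots,T_k$,

$$\operatorname{Cov}(Y_d,Y_0)=\sum_{k\ge0}2^{-k-1}\Big[\operatorname{Cov}\big(\tau,(S_k-d)_+\big)+(1-2^{-k})\operatorname{Cov}\big(T_1,(S_k-d)_+\big)\Big].$$

Replacing $d$ by $d-T$ and averaging changes $S_k$ into $S_{k+1}$. For $d\ge0$, the operation $H\mapsto2H(d)-\langle H(d-T)\rangle$ therefore sends

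- $\operatorname{Cov}(Y_d,Y_0)$ to $\operatorname{Cov}(\tau,(\tau-d)_+)+W=M_3/3+(d-m/2)M_2/2+W$;
- $\langle Y_d\rangle$ to $\langle(\tau-d)_+\rangle=M_2/2$;
- $\langle Y_d^+\rangle$ to $0$.

For $z\le0$ we have $Y_z=Y_0-z$, so $D(z)=\eta V+z[(1-\eta)\kappa-\beta m/2]$. Substituting this on the event $T>d$ gives (A.6).

Finally, $D$ is continuous. If the right side of (A.6) is nonnegative, the minimum $D_{\min}$ of $D$ on any interval $[0,R]$ satisfies $2D_{\min}\ge\min(D_{\min},0)$. Hence $D_{\min}\ge0$. ∎

## Appendix B. An inequality for the cell-cycle distribution

If $M_0=0$, the right side of (A.6) is $W\ge0$. Fix $d\ge0$ with $M_0>0$ and define

$$w=M_2/M_1,\qquad p=M_1^2/M_2,\qquad L=d+w.$$

Then $M_1=pw$ and $M_2=pw^2$. By Cauchy–Schwarz, $M_0\ge p$ and $\delta:=M_3-pw^3\ge0$.

**Lemma B.1.**

1. *If $w\ge m$, then $\Phi\ge pw(w-m)/6$.*
2. *If $w<m$ and $v\ge v_*$, then $\Phi\ge0$.*
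3. *If $w<m$, then $\Phi\ge-pw(1-w)(1-3w)_+/18$ for every $v$.*

### B.1. Collapsing the tail

Let $\tilde T$ be obtained from $T$ by replacing the mass above $d$ with an atom $p$ at $L$ and an atom $M_0-p$ at $d$. It has the same mean and variance as $T$, and $\langle\tilde T^3\rangle=\langle T^3\rangle-\delta$. Since $0\le\tilde T\le L$,

$$\varepsilon:=\langle\tilde T(L-\tilde T)\rangle=L-m\ge0,\qquad \zeta:=\langle\tilde T^2(L-\tilde T)\rangle=Lm-\langle\tilde T^3\rangle\ge0.$$

Define

$$\sigma(z)=3\sum_{k\ge1}4^{-k}\langle\min(S_{k-1},z)\rangle,\qquad \Delta=\big\langle(1-\tilde T)\,\sigma((d-\tilde T)_+)\big\rangle.$$

The function $\sigma$ is nondecreasing, so $\Delta\ge0$. Since $\sigma(0)=0$, replacing $\tilde T$ by $T$ does not change $\Delta$. For $S\ge0$,

$$(t+S-d)_+=(t-d)_++S-\min(S,(d-t)_+).$$

Applying this with $t=T_1$ and $S=S_k-T_1$ gives $3W=pw(L-1)+\Delta$.

Insert this and $3V=Lm-\zeta+\delta+v-3m^2/4$ into (A.5). The coefficient of $\delta$ in $3\Phi$ is $1-(M_1+M_2/2)/\mu\ge0$. Dropping that term and substituting $L=m+\varepsilon$ and $d=L-w$ gives

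$$\frac{3\Phi}p\ \ge\ \frac\Delta p-Z+\frac{w\,[\varepsilon\Lambda+(2+w)\zeta]}{3+v}, \tag{B.1}$$

with equality if $\delta=0$. Here

$$Z=\frac{w(m-w)[1-v-(3+v)w]}{2(3+v)},\qquad\Lambda=\frac{(7+v)w}2+1-v.$$

### B.2. A bound on $\Delta$ for $d\ge1$

We claim that

$$\Delta\ge\frac p2\big[v+(1-q_1)\varepsilon\big],\qquad q_1=(2-d)_+^2,\qquad\text{for } d\ge1. \tag{B.2}$$

The density of $\tau$ is at most one, so $\sigma'(z)\ge P(\tau>z)\ge(1-z)_+$. Put $q(t)=(1-(d-t)_+)_+^2$. Then $\sigma((d-t)_+)+q(t)/2$ is nonincreasing in $t$, and therefore $2\Delta\ge\operatorname{Cov}(\tilde T,q(\tilde T))$.

The function $q$ is convex on $[0,d]$, with $q(0)=0$ and $q(1)=q_1$. Thus $(t-1)(q(t)-q_1)\ge q_1(t-1)^2$ on that interval. As $q(L)=1$,

$$2\Delta\ge q_1\big[v-p(L-1)^2\big]+(1-q_1)p(L-1).$$

Cauchy–Schwarz applied to $\operatorname{Cov}(\tilde T,\mathbf 1_{\tilde T=L})=p(L-1)$ gives $v-p(L-1)^2\ge pv$. Since $L-1=v+\varepsilon$, (B.2) follows.

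### B.3. Proof of Lemma B.1

**Case 1: $w\ge m$.** Here $\Lambda>0$, and $d\ge0$ gives $\varepsilon\ge w-m$. By (B.1),

$$\frac{3\Phi}p\ge\frac{w(w-m)[4w+3(1-v)]}{2(3+v)}\ge\frac{w(w-m)}2.$$

This proves part 1. From now on, $w<m$.

**Case 2: $v\ge1$.** Here $Z\le0$, so $\Phi\ge0$ if $\Lambda\ge0$. If $\Lambda<0$, then $w<v-1$ and $d\ge m-w>2$. Now (B.2) gives $\Delta/p\ge\varepsilon/2$, while

$$-w\Lambda\le\frac{(v-1)^2}{2(7+v)}\le\frac{3+v}2.$$

Again $\Phi\ge0$.

It remains to treat $v<1$. Then $\Lambda>0$ and $3\Phi/p\ge-Z$, so $\Phi\ge0$ unless

$$w<\frac{1-v}{3+v}\le\frac13. \tag{B.3}$$

Under (B.3),

$$(m-w)[1-v-(3+v)w]=1-v^2-(4+3v+v^2)w+(3+v)w^2\le(1-w)(1-3w).$$

This proves part 3. For part 2, assume (B.3) and $v\ge v_*$.

**Case 3: $d\ge1$.** Now $\varepsilon\ge w-v$, and $\Delta/p\ge v/2$ by (B.2). Therefore

$$\frac{3\Phi}p\ge\frac v2-\frac{w\,[(1-v)(1+3v-6w)-4w^2]}{2(3+v)}\ge\frac v2-\frac{(1-v)(1+3v)^2}{48(3+v)}.$$

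The last expression is nonnegative when $v\ge1/67$, and $v_*>1/67$.

**Case 4: $d<1$.** This case determines the threshold. We have $v+\varepsilon=L-1<w<1/3$.

We first bound $\sigma$ from below. For $t,z\in[0,L]$ we have $\min(t,z)\le[zt+t(L-t)]/L$. Hence, for $0\le z\le d$,

$$P(\tau\le z)=\langle\min(\tilde T,z)\rangle\le\frac{z+\varepsilon}L,\qquad \langle(z-\tau)_+\rangle\le H(z):=\frac{z^2/2+\varepsilon z}L.$$

The function $H$ is increasing and convex with $H(0)=0$. Thus $H((z-t)_+)\le(1-t/L)H(z)$ for $t\in[0,L]$. The variables $(z-T)_+$ and $(z-\tilde T)_+$ have the same law, so induction gives

$$\langle(z-S_k)_+\rangle\le(1-1/L)^kH(z).$$

Summing the geometric series yields

$$\sigma(z)\ge z-c\,(z^2/2+\varepsilon z),\qquad c=\frac3{3L+1}.$$

Put $\chi=1-c(\varepsilon+d/2)$. The last inequality reads $\sigma(d-t)\ge(d-t)(\chi+ct/2)$ for $t\in[0,d]$. Using $L\ge1$, $d<1$ and $\varepsilon<1/3$, we find

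$$\frac3{4L}\le c\le\frac3{4+3v},\qquad\frac12\le\chi\le\frac58+\frac{3w}8. \tag{B.4}$$

Let $\lambda$ be the measure $t\,P(\tilde T\in dt)$ restricted to $[0,d]$, with total mass $|\lambda|$. Then

$$|\lambda|=1-pL,\qquad\varepsilon=\int(L-t)\,d\lambda,\qquad\zeta=\int t(L-t)\,d\lambda.$$

In particular, $1/p\ge L(1+|\lambda|)\ge L+\varepsilon$. Also,

$$\langle(1-\tilde T)(d-\tilde T)_+\rangle=v-pw(L-1).$$

Since $1-t\ge0$ on $[0,d]$, the bound on $\sigma$ now gives

$$\frac\Delta p\ge\chi\,(vd+v\varepsilon-w\varepsilon)+\frac38\int(1-t)(d-t)\,d\lambda. \tag{B.5}$$

Write $d_0=m-w=d-\varepsilon$. From $d^2/2\le d_0^2/2+\varepsilon d$ and $cd\le3/4$, we get $\chi d\ge d_0-cd_0^2/2-\varepsilon/2$. Together with (B.4), this yields

$$\chi(d+\varepsilon)\ge d_0-\frac{3d_0^2}{8+6v}.$$

Substituting this and (B.5) into (B.1) gives

$$\frac{3\Phi}p\ge(m-w)\,Q(w)+\int(L-t)\,\omega(t)\,d\lambda, \tag{B.6}$$

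where

$$Q(w)=v\Big[1-\frac{3(m-w)}{8+6v}\Big]-\frac{w[1-v-(3+v)w]}{2(3+v)},$$

$$\omega(t)=\frac38\,\frac{(1-t)(d-t)}{L-t}+w\Big[\frac{\Lambda+(2+w)t}{3+v}-\chi\Big].$$

We check that both terms in (B.6) are nonnegative. Since $v<w<1/3$,

$$\frac{2+w}{3+v}\ge\frac23,\qquad\frac\Lambda{3+v}\ge w+\frac13-\frac{4w}9.$$

Also $(1-t)(d-t)/(L-t)\ge(1-t-w)_+$ on $[0,d]$. With (B.4), these give

$$\omega(t)\ge\frac38(1-t-w)_+-\frac{2w}3\Big(\frac7{16}-t\Big).$$

This is nonnegative for $t\ge7/16$. For smaller $t$, it is at least $(7/16-t)(3/8-2w/3)\ge0$.

Finally, completing the square with $w_*=\dfrac{(1-3v)(2+v)}{(3+v)(4+3v)}$ gives

$$2Q(w)=(w-w_*)^2+\frac{9v^5+72v^4+233v^3+350v^2+200v-4}{(3+v)^2(4+3v)^2}. \tag{B.7}$$

This is nonnegative for $v\ge v_*$, which proves part 2. ∎

## Appendix C. Proof of Theorems 3.1 and 3.3

Let $\beta=4b/(3\langle Y\rangle)\le1/3$. Take $\eta=0$ for Theorem 3.1 and $\eta=1/23$ for Theorem 3.3. We show that the right side of (A.6) is nonnegative, and may assume $M_0>0$. By (A.4) it is at least

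$$\Phi+\frac\beta2\,pw(m-w)+\frac{\eta p}{36}(3+2w+w^2).$$

For $w\ge m$, this is nonnegative by part 1 of Lemma B.1, because $\beta\le1/3$. For $w<m$, the middle term is nonnegative, and part 2 suffices when $v\ge v_*$. For general $v$, use part 3 and the identity

$$3+2w+w^2-46w(1-w)(1-3w)=3(1-w)(1-7w)^2+w(1-4w+9w^2),$$

whose right side is nonnegative on $[0,1/3]$.

Lemma A.1 now gives $D(d)\ge0$ for all $d\ge0$. Put $\rho=1-\eta$, $X=\mu Y/\langle Y\rangle$ and $X^+=\mu Y^+/\langle Y\rangle$. Integrating $D\ge0$ against $G$, by Tonelli's theorem, gives

$$\operatorname{Cov}(X,Y_0)+\beta\mu\langle X^+\rangle\ge\rho V+\beta\mu.$$

Using (A.3) and $\operatorname{Var}(X-\rho Y_0)\ge0$, we conclude that

$$\begin{aligned}\mu^2CV_y^2&\ge\operatorname{Var}X+2\beta\mu\langle X^+\rangle\\&\ge2\rho\big[\operatorname{Cov}(X,Y_0)+\beta\mu\langle X^+\rangle\big]-\rho^2V\\&\ge\rho^2(V+2\beta\mu)=\rho^2\mu^2F.\qquad∎\end{aligned}$$

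## Appendix D. Proof of Theorem 3.2 and Remark 1

### D.1. Two approximations

*Delays are limits of networks.* Consider a chain in which each of the first $n-1$ species converts into the next at rate $(n-1)/d$. Supply the first species at rate $s$ and the protein directly at rate $s_0$. Then $G$ consists of an atom $s_0$ at zero plus $s$ times an Erlang law with mean $d$. Since $|Y_d-Y_{d'}|\le|d-d'|$, the output tends uniformly to $s_0Y_0+sY_d$ as $n\to\infty$.

*Timing laws can be smoothed.* Replace $T$ by $(1-\theta)T+\theta\Gamma$, where $\Gamma$ is an independent gamma variable with shape 2 and mean 1. The new variable has a continuous density. If cycle times converge in law together with their first three moments, then the timers converge in law together with their first two moments. Both can then be coupled to converge in $L^2$. By (A.2), each $Y_d$ also converges in $L^2$.

### D.2. Sharpness of the threshold

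Fix $0<v<v_*$. Let $T=m$ with probability $1/m$, and $T=0$ otherwise. Take $d=m-w_*$, noting that $0<w_*<1/6$. Then $w=w_*$, $p=1/m$ and $\delta=\varepsilon=\zeta=0$.

The timer is uniform on $[0,m]$, and $\langle(d-S_k)_+\rangle=(v/m)^kd^2/(2m)$. Hence

$$\frac\Delta p=v\,\sigma(d)=v\Big(d-\frac{3d^2}{8+6v}\Big).$$

Equality holds in (B.1), so $3\Phi(d)/p=d\,Q(w_*)<0$ by (B.7). With $\beta=\eta=0$, equation (A.6) becomes $(2-v/m)D(d)=\Phi(d)$. Thus $D(d)<0$.

The squared coefficient of variation of $Y_0+sY_d$ has derivative $2D(d)/\mu^2$ at $s=0$. It is therefore less than $F$ for some $s>0$. Now smooth $T$, adjusting the two-point law so that the variance remains $v$, and then replace the delay by a long chain. By D.1, the strict inequality persists. ∎

### D.3. Degraded proteins

With decay rate $\gamma$, the output of a delay is

$$Y_d^\gamma=\int_d^\infty e^{-\gamma(u-d)}2^{-N(u)}du\le1/\gamma.$$

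This is again Lipschitz in $d$, and so is again a limit of the outputs of chains. For $T\equiv1$, as $w\downarrow0$,

$$2Y_{1-w}^\gamma=e^{-\gamma w}Y_0^\gamma+w+o(w)\quad\text{in }L^2.$$

Hence $Y_{1-w}^\gamma$ has a smaller coefficient of variation than $Y_0^\gamma$ for small $w$.

For any $v>0$, there are continuous densities with mean 1 and variance $v$ that converge weakly to the point mass at 1. To obtain them, smooth two-point laws whose upper atom tends to infinity. Their timers converge to the uniform law. By bounded convergence, the strict inequality persists for these densities, which proves Remark 1. ∎

## Appendix E. Proof of Theorem 3.4

Let $z=\hat a+Ax$. Between divisions $z'=Az$, and at division $z^+=(\hat a+z^-)/2$. Since $z(0)=\hat a\ge0$, we always have $z\ge0$. Consequently the synthesis rate $k=z_n=y'$ is nondecreasing between divisions, and $k^+\ge k^-/2$ at a division. In particular, $k>0$ whenever $y>0$.

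Define

$$\Psi(y)=\tfrac13\big(y-\tfrac32-\ell\big)^2\big(y-\tfrac32+2\ell\big),\qquad h(y)=\Psi'(y)=\big(y-\tfrac32\big)^2-\ell^2.$$

The equation for $\ell$ says that $\Psi(0)=-1$. It follows that, for $y\ge0$,

$$\Psi(2y)-2\Psi(y)=(y-1)^2(2y+1)\ge0. \tag{E.1}$$

Put $\psi=\Psi_+$. Then $\psi(2y)\ge2\psi(y)$. Moreover $\psi'\le h$ almost everywhere, since $h>0$ wherever $\Psi<0$.

Consider $U=\psi(y)/k\ge0$, with $U=0$ when $y=0$. Note that $\psi$ vanishes near zero. The function $U$ starts at zero and does not increase at divisions. Between divisions it is locally Lipschitz, with $U'\le h(y)$ almost everywhere. Hence $\int_0^th(y)\,du\ge0$.

Replacing $\hat a$ by $s\hat a$ gives

$$\frac1t\int_0^t\Big(s^2y^2-3sy+\frac94-\ell^2\Big)du\ge0\qquad\text{for all }s>0. \tag{E.2}$$

Minimizing over $s$ proves (5). For a system of Section 2, apply (E.2) to the conditional mean of $y$ given the divisions. Then use Jensen's inequality, take expectations and let $t\to\infty$. Minimizing over $s$ gives $CV_y^2\ge c_*$.

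For sharpness, take $T\equiv1$ and choose $d\approx0.872$ so that $(1-d/2)^{-1}=3/2+\ell$. By (A.2),

$$X:=\frac{Y_d}{1-d/2}=1+\frac{\tau+(\tau-d)_+}{2-d}.$$

During each cycle, $X$ rises from 1 to $3/2+\ell$ at speed $1/(2-d)$, and then to 2 at twice that speed. Since $\Psi(3/2+\ell)=0$, equation (E.1) gives

$$\langle h(X)\rangle=\frac{2-d}2\big[\Psi(2)-2\Psi(1)\big]=0.$$

The quadratic $s\mapsto\langle h(sX)\rangle$ therefore has a real root. Its discriminant is nonnegative, which says that the squared coefficient of variation of $X$ is at most $c_*$.

By D.1, there are thus finite networks with exact halving and continuous timing densities for which $CV_y^2\to c_*$ and $F\to1/27$. A larger constant in (5) would give (E.2) with a larger $\ell$, and hence a larger steady-state bound. So $c_*$ is optimal in both statements. ∎
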